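# Private Online Allocation: The Optimal Competitive Ratio at Every Privacy Level, Together with Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhou, Mushsharat and Ren gave private online allocation algorithms that are asymptotically $1/\alpha$-competitive on adversarial inputs and have sublinear regret on i.i.d. inputs. Both guarantees lose an additive $\widetilde O(\sqrt{T/\epsilon})$ under joint differential privacy (JDP) and $\widetilde O(\sqrt T/\epsilon)$ under local differential privacy (LDP). We show that the adversarial guarantee need not pay for privacy, even when the regret must be nearly optimal. For every privacy level and every $\zeta>0$, our algorithms earn in expectation a fraction $\lfloor T/\alpha\rfloor/T-\zeta$ of the optimum on every input, with no additive loss. No online algorithm, private or not, exceeds $\lfloor T/\alpha\rfloor/T$. With probability $1-\zeta$, their reward is at least $\mathrm{OPT}/\alpha-8\sqrt{\ln(8m/\zeta)\,\mathrm{OPT}/\alpha}$, where $m$ is the number of resources. For fixed $\alpha$, the same algorithms have i.i.d. regret $\widetilde O(\sqrt T+\sqrt m/\epsilon)$ under JDP and $\widetilde O(\sqrt{mT}/\epsilon)$ under pure LDP. We prove lower bounds that match both rates up to logarithmic factors.

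## 1 Introduction

In online allocation, $T$ users arrive one at a time and share $m$ resources with budget vector $B$. User $t$ brings a context $y_t=(\mathcal X_t,f_t,b_t)$, consisting of an action set, a reward function and a consumption function. An action $x_t\in\mathcal X_t$ must be chosen immediately. The total reward $F=\sum_t f_t(x_t)$ is compared with

$$\mathrm{OPT}(\boldsymbol y)=\max_{x_t\in\mathcal X_t}\ \sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad\sum_{t=1}^T b_t(x_t)\le B.\tag{1}$$

Because the budget is shared, one user's action can reveal another user's context.

Yang et al. [1] showed that a private algorithm can perform well without knowing whether its input is adversarial or i.i.d. Let $\alpha$ be the largest ratio of a single consumption to the per-round budget. Their main theorem [1, Theorem 4] gives $F\ge\mathrm{OPT}/\alpha-O(\Gamma)$ with high probability on every sequence, and regret $O(\Gamma)$ on i.i.d. sequences. Here $\Gamma$ is the error of a private dual learner. Their instantiations have $\Gamma=\widetilde O(\sqrt{T/\epsilon})$ under JDP and $\Gamma=\widetilde O(\sqrt T/\epsilon)$ under LDP. The adversarial bound is vacuous when $\mathrm{OPT}$ is below the order of $\Gamma$. They leave open the optimal dependence on privacy and ask for better non-asymptotic guarantees. We study the following question:

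*What are the best adversarial and stochastic guarantees under privacy, and can one algorithm attain both?*

There are two main obstacles.

**(1) Noise delays detection.** A private algorithm notices that its prices have gone wrong only after a loss as large as its noise. On the hardest inputs, the optimal ratio leaves no room for this loss.

**(2) Safe policies do not learn.** Serving a random $1/\alpha$ fraction of the users is perfectly private and optimally competitive, but it has linear regret. Departing from it risks both reward and budget.

Our contributions are as follows.

- We give a meta algorithm, SPOA (safeguarded private online allocation), whose adversarial guarantees do not contain $\Gamma$. Its regret exceeds $\alpha\Gamma$ by only logarithmic factors. This is our main result (Theorem 4).
- We instantiate SPOA under pure LDP with one bit per user (Theorem 5), and under JDP with an additive privacy cost (Theorem 6). The JDP version can be made feasible with probability one (Corollary 7).
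- We prove matching limits for the competitive ratio, the deviation term and both regret rates (Theorems 1 and 2).

The table compares the bounds for fixed $m$ and $\alpha$.

| Algorithm | $\mathrm{OPT}/\alpha-F$, w.h.p. | Ratio with no additive loss | i.i.d. regret |
|---|---|---|---|
| [1], JDP | $\widetilde O(\sqrt{T/\epsilon})$ | none given | $\widetilde O(\sqrt{T/\epsilon})$ |
| **Theorem 6, JDP** | $O(\sqrt{\mathrm{OPT}\ln(8/\zeta)})$ | $\lfloor T/\alpha\rfloor/T-\zeta$ | $\widetilde O(\sqrt T+1/\epsilon)$ |
| [1], LDP with $\delta>0$ | $\widetilde O(\sqrt T/\epsilon)$ | none given | $\widetilde O(\sqrt T/\epsilon)$ |
| **Theorem 5, LDP with $\delta=0$** | $O(\sqrt{\mathrm{OPT}\ln(8/\zeta)})$ | $\lfloor T/\alpha\rfloor/T-\zeta$ | $\widetilde O(\sqrt T/\epsilon)$ |

## 2 Application Examples

Both examples come from [1].

**Battery-powered edge computing.** A trusted server spends a fixed amount of energy on incoming tasks, which calls for JDP. If valuable tasks are rare, $\mathrm{OPT}$ can be smaller than $\sqrt{T/\epsilon}$. Our guarantee remains informative on such workloads.

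**Multi-tenant data centers.** Tenants share stored energy without a trusted coordinator, which calls for LDP. With our algorithm, they can tighten their privacy requirement arbitrarily and keep the same worst-case guarantee.

## 3 Related Work

**Online allocation.** Balseiro, Lu and Mirrokni [2] showed that dual mirror descent has $O(\sqrt T)$ regret and is $1/\alpha$-competitive up to an additive $O(\sqrt T)$. This asymptotic ratio is optimal [3]. Our stochastic analysis follows the duality argument of [2], applied on every interval; interval guarantees for dual learners also appear in [4]. Even without privacy, we know of no earlier algorithm for this problem that combines $\widetilde O(\sqrt T)$ regret with a nearly optimal ratio and no additive loss.

**Online learning with a safe baseline.** The idea of placing an exponentially growing stake on a risky learner comes from prediction with expert advice [5, 6, 7]. Testing for stochastic behavior and falling back to a safe policy appears in [8]. We adapt both ideas to noisy observations and shared budgets.

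**Differentially private online algorithms.** Agarwal and Singh [9] obtained an additive privacy cost for fixed sequences of linear losses. Their result does not directly apply here, because consumption reacts to prices. Our price mechanisms are assembled from known tools: tree aggregation [10, 11], local mean estimation with public coins [12, 13], and recursive regularization [14] in its private and non-Euclidean forms [15, 16]. The corresponding rate for private convex optimization in $\ell_1$ geometry is due to [17].

**Private resource allocation.** The billboard lemma is due to Hsu et al. [18]. Offline JDP allocation is studied in [19, 20, 21]. Huang and Zhu [19] also give a locally private algorithm for random arrivals, with no adversarial guarantee. Its supply requirement corresponds to the rate $\sqrt{mT}/\epsilon$ for $\delta>0$ and $m\sqrt T/\epsilon$ for $\delta=0$. Their offline lower bound reduces query release to packing. Our regret lower bounds combine that idea with correlation arguments from private estimation [22, 23, 24].

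## 4 Performance Metrics, Privacy Definitions and Performance Limits

We use the model of [1]. Let $\bar f$ bound the rewards, let $\bar b_j$ bound the consumption of resource $j$, and let $\alpha=\max_j T\bar b_j/B_j\ge1$. Dividing rewards by $\bar f$ and resource $j$ by $\alpha B_j/T$ gives the following normalization.

**Assumption 1.** We have $f_t\in[0,1]$, $b_t\in[0,1]^m$ and $B=(T/\alpha)\mathbf 1$, with $T\ge\alpha$. Each $\mathcal X_t$ contains a null action with zero reward and consumption. A bound $\|b_t(x)\|_2\le\beta$ with $1\le\beta\le\sqrt m$ is known. For each $\mu\in\mathbb R_+^m$, the maximum

$$f_t^*(\mu)=\max_{x\in\mathcal X_t}\{f_t(x)-\langle\mu,b_t(x)\rangle\}$$

is attained at an action $\hat x_t(\mu)$, chosen by a fixed measurable rule.

The value $\beta=\sqrt m$ is always valid, and no convexity is assumed. We call $\hat x_t(0)$ the *greedy* action and write

$$k=\lfloor T/\alpha\rfloor,\qquad q=k/T,\qquad v_t=f_t^*(0),\qquad V=\sum_tv_t.$$

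Thus $q\ge\max\{1/T,1/(2\alpha)\}$ and $\mathrm{OPT}\le V\le T$.

### 4.1 Performance Metrics

A run is *feasible* if it satisfies the constraint in (1). Let $F^{\rm feas}$ equal $F$ on feasible runs and $0$ otherwise. The *strict competitive ratio* is the infimum of $\mathbb E[F^{\rm feas}]/\mathrm{OPT}(\boldsymbol y)$ over fixed sequences with $\mathrm{OPT}(\boldsymbol y)>0$. The *regret* is the supremum of $\mathbb E[\mathrm{OPT}-F]$ over i.i.d. context distributions.

### 4.2 Privacy Definitions and Performance Limits

Two laws are $(\epsilon,\delta)$-*close* if each gives every event at most $e^\epsilon$ times the other's probability, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if changing one context leaves its output laws $(\epsilon,\delta)$-close. Throughout, $0<\epsilon\le1$.

**Definition 1 (JDP).** An algorithm is $(\epsilon,\delta)$-JDP if, for every $t$, changing $y_t$ leaves the laws of $(x_s)_{s\ne t}$ $(\epsilon,\delta)$-close.

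**Definition 2 (LDP).** User $t$ chooses $x_t$ and publishes one message, using $y_t$, private coins, public randomness and earlier messages. The algorithm is $(\epsilon,\delta)$-LDP if, given the public randomness and earlier messages, this message is an $(\epsilon,\delta)$-DP function of $y_t$.

**Theorem 1 (Adversarial limits).**

(a) No online algorithm has strict competitive ratio above $k/T$.

(b) Let $m=1$, $\alpha=2$, and $\epsilon,\delta\le1/(100T)$, with $T$ sufficiently large. Suppose an $(\epsilon,\delta)$-JDP algorithm is feasible with probability at least $1-1/T$ on every sequence. Then on some sequence, $\Pr[F\le\mathrm{OPT}/2-\sqrt T/10]\ge1/4$.

Part (a) is an elementary finite-horizon counterpart of the bound in [3]. It is attained by the *lottery*, which gives the greedy action to a uniformly random set of $k$ users. Since $\mathrm{OPT}\le T$, part (b) shows that a high-probability bound valid at all privacy levels must lose order $\sqrt{\mathrm{OPT}}$.

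**Theorem 2 (Stochastic limits).** There are absolute constants $c,T_0>0$ such that the following holds for $\alpha=2$, $T\ge T_0$ and $\delta\le1/T$. Any online algorithm that is feasible with probability at least $1-1/T$ on every sequence has regret at least

- $c\min\{T,\ \sqrt T+\beta/\epsilon\}$ if it is $(\epsilon,\delta)$-JDP;
- $c\min\{T,\ \beta\sqrt T/\epsilon\}$ if it is $(\epsilon,\delta)$-LDP.

Both theorems are proved in Appendix A.

## 5 Meta Algorithm

### 5.1 Meta Algorithm Design

SPOA runs a private *price process* in the background. The process publishes a transcript, which includes its public randomness. Before round $t$, the transcript determines a price $\mu_t\in\mathbb R_+^m$. The *proposal* for user $t$ is $\hat x_t(\mu_t)$. Put

$$r_t=f_t(\hat x_t(\mu_t)),\qquad c_t=b_t(\hat x_t(\mu_t)),\qquad a_t=r_t-qv_t,\qquad z_t=(a_t,c_t).$$

Here $a_t$ is the advantage of the proposal over the lottery. After round $t$, the transcript determines an estimate $\tilde Z_t$ of $Z_t=\sum_{s\le t}z_s$, with $\tilde Z_0=0$. The process never looks at the actions actually taken.

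For an interval $I=(s,t]$, write $a(I)=\sum_{u\in I}a_u$, and similarly for other sequences. Write $(\tilde a(I),\tilde c(I))=\tilde Z_t-\tilde Z_s$.

Fix $\zeta\in(0,1)$ and set

$$L=\ln\frac{8m}\zeta,\qquad\Lambda=\ln\frac{8mT}\zeta,\qquad N=\Big\lceil\log_2\frac{8T}\zeta\Big\rceil,\qquad w_i=\frac{2^{i-1}}{2^N-1}\quad(i\in[N]).$$

Given an accuracy parameter $\Gamma\ge\sqrt{2T\Lambda}$, set $D=\Gamma/q$ and $h=\lceil8D\rceil$.

**Alarm.** An alarm sounds after round $t$ if some interval $I$ ending at $t$ has $\tilde a(I)<-5D$, or has $\tilde c_j(I)>q|I|+5\Gamma$ for some $j$. Let $\sigma$ be the smaller of the first alarm time and $\max\{T-h,0\}$.

**Levels.** For $i\in[N^2]$, let $\tau_i$ be the first $t<\sigma$ with $\tilde a((0,t])\ge60iD$. If there is none, let $\tau_i=\infty$.

**Plans.** By default, plan $i$ takes the greedy action with probability $q$ and the null action otherwise. If $\tau_i<\infty$, it departs from this default twice. It follows the proposals during $(\tau_i,\sigma]$, and it takes the null action during $(\sigma,\sigma+h]$. What a plan does in round $t$ is determined by the transcript before that round.

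> **Algorithm 1 (SPOA).** All coins below are independent of the price process.
>
> 1. Publicly draw a uniform $k$-subset $S\subseteq[T]$ and an independent index $J\in[N]$ with law $w$. Let $\tau=\tau_{(J-1)N+1}$.
> 2. In each round $t\le\tau$, take the greedy action if $t\in S$, and the null action otherwise.
> 3. If $\tau<\infty$, put $n=T-\tau$ and $\theta=4\sqrt{L/(qn)}$. In each round $t>\tau$, use fresh coins as follows. With probability $\theta$, take the null action. Otherwise draw $i\in[N]$ with law $w$ and follow plan $(J-1)N+i$ for this round.

Appendix B checks that $\theta<1/2$.

The idle period repays any budget that the proposals overspent. Only the plan that departed last can lose against the lottery, since every earlier plan has already gained a full level. The geometric weights let the earlier gains cover this loss. The factor $1-\theta$ reserves budget for sampling fluctuations. The random index $J$ covers the cost of this reserve by the same geometric argument.

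### 5.2 Conditions for Privacy Preservation

**Theorem 3.** If the transcript is $(\epsilon,\delta)$-DP, then SPOA is $(\epsilon,\delta)$-JDP. If the price process is $(\epsilon,\delta)$-LDP, then SPOA is both $(\epsilon,\delta)$-LDP and $(\epsilon,\delta)$-JDP.

### 5.3 Conditions for Performance Guarantee

Let $A=2/q$, $\mathcal K=\{\mu\in\mathbb R_+^m:\|\mu\|_1\le A\}$ and $g_t=q\mathbf 1-c_t$.

**Condition (1).** For every fixed sequence, with probability at least $1-\zeta/(4T)$, we have $\|\tilde Z_t-Z_t\|_\infty\le\Gamma$ for all $t$.

**Condition (2).** For i.i.d. contexts, with probability at least $1-1/T$, we have $\sum_{t\in I}\langle g_t,\mu_t-\mu\rangle\le\Gamma/q$ for all intervals $I$ and all $\mu\in\mathcal K$.

**Theorem 4 (Main theorem).** Under Condition (1), the following hold for every fixed sequence.

(a) With probability at least $1-\zeta$, SPOA is feasible and

$$F\ \ge\ \frac{\mathrm{OPT}}\alpha-8\sqrt{\frac{\mathrm{OPT}}\alpha\,\ln\frac{8m}\zeta}.$$

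(b) $\displaystyle\mathbb E[F^{\rm feas}]\ \ge\ \Big(\frac{\lfloor T/\alpha\rfloor}T-\zeta\Big)\mathrm{OPT}.$

If Condition (2) also holds, then:

(c) The regret of SPOA is at most $124\,\alpha N^2\Gamma$.

Theorems 3 and 4 are proved in Appendix B. The privacy parameters enter only through $\Gamma$, which appears in neither (a) nor (b). With $\zeta=1/T$, part (a) implies the asymptotic competitive ratio in probability of [1], however quickly $\epsilon$ decreases with $T$. With $\zeta=T^{-10}$, the ratio is within $T^{-10}$ of the non-private optimum, while $N=O(\log T)$.

## 6 Instantiated Algorithms and Performance Analysis

Both instantiations use the regularizer

$$\psi(\mu)=\tfrac\kappa2\|\mu\|_p^2,\qquad p=1+\frac1{\ln(3m)},\qquad\kappa=e^2\ln(3m).$$

It is $1$-strongly convex in $\ell_1$ (Lemma 13). Its Bregman divergence is denoted by $\mathcal B_\psi$.

### 6.1 SPOA-MD: Algorithm for JDP and LDP

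Let $\gamma_t\sim\mathcal N(0,I_{m+1})$ be independent and public. User $t$ publishes one random sign $s_t\in\{\pm1\}$ with mean

$$\tanh(\epsilon/2)\,\frac{\|z_t\|_2}{2\beta}\,\operatorname{sign}\langle z_t,\gamma_t\rangle.$$

This is well defined because $\|z_t\|_2\le2\beta$. With $W=\sqrt{2\pi}\,\beta/\tanh(\epsilon/2)$, put

$$\tilde z_t=(\tilde a_t,\tilde c_t)=Ws_t\gamma_t,\qquad\tilde Z_t=\sum_{u\le t}\tilde z_u.$$

Starting from $\mu_1=0$, update the price by mirror descent:

$$\mu_{t+1}=\arg\min_{\mu\in\mathcal K}\ \big\{\eta\langle q\mathbf1-\tilde c_t,\mu\rangle+\mathcal B_\psi(\mu,\mu_t)\big\},\qquad\eta=\frac A{W\sqrt T}.$$

**Theorem 5.** This price process is $(\epsilon,0)$-LDP and satisfies Conditions (1) and (2) with $\Gamma=O(\Lambda\beta\sqrt T/\epsilon)$. Hence SPOA-MD is $(\epsilon,0)$-LDP, satisfies Theorem 4(a) and (b), and has regret $O(\alpha\Lambda^3\beta\sqrt T/\epsilon)$.

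The proof is in Appendix C.

### 6.2 SPOA-RR: Enhanced Algorithm for JDP

Condition (2) concerns only i.i.d. inputs, so a trusted allocator may train its prices in batches. Let $\delta\in(0,1)$ and $\varrho=\epsilon^2/(32\ln(e/\delta))$.

**Estimates.** When a dyadic interval $I$ ends, publish $z(I)$ plus independent Gaussian noise of variance $8\beta^2(1+\log_2T)/\varrho$ in each coordinate. Obtain $\tilde Z_t$ by summing these values over the dyadic decomposition of $(0,t]$.

**Prices.** Split time into epochs of lengths $1,2,4,\dots$. Each epoch has a base price $\hat\nu\in\mathcal K$ and uses $\mu_t=\hat\nu+\xi_t$. The perturbations $\xi_t$ are public, independent and uniform on $[0,1/(mT)]^m$.

**Training.** Let $K=\lceil\log_2(5mT^3)\rceil$ and $Q=\lceil8\ln(2KT^2)\rceil$. Split the previous epoch into $KQ$ disjoint groups of the largest possible common size $n$. If there is no previous epoch or $n=0$, put $\hat\nu=0$. Otherwise, for a sufficiently large absolute constant $C$, set

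$$\chi=C\Lambda\Big(\frac1{\sqrt n}+\frac\beta{n\sqrt\varrho}\Big),\qquad\lambda_i=\frac{2^i\chi}A,\qquad\hat\nu_0=0.$$

For $i=1,\dots,K$, do the following.

1. Put $\mathcal R_i(\nu)=\sum_{l=1}^i\lambda_l\psi(\nu-\hat\nu_{l-1})$.
2. Run the solver below with $\mathcal R_i$ on $Q$ unused groups.
3. Let $\hat\nu_i$ be an output within $\ell_1$ distance $2\chi/(3\lambda_i)$ of more than half of the outputs. If there is none, take the first output.

The base price is $\hat\nu=\hat\nu_K$.

**Solver with regularizer $\mathcal R$.** Give each context $y_l$ in the group a fresh public perturbation $\xi'_l$, distributed as above. For $u=1,\dots,n$, compute

$$\nu_u=\arg\min_{\nu\in\mathcal K}\Big\{\sum_{u'<u}\langle\tilde g_{u'},\nu\rangle+u\mathcal R(\nu)\Big\}$$

and publish

$$\tilde g_u=q\mathbf1-\frac1n\sum_lb_l\big(\hat x_l(\nu_u+\xi_l')\big)+\mathcal N\Big(0,\frac{2\beta^2}{n\varrho}I_m\Big).$$

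Return the average of $\nu_1,\dots,\nu_n$.

**Theorem 6.** This transcript is $(\epsilon,\delta)$-DP, and the process satisfies Conditions (1) and (2) with $\Gamma=O(\Lambda^6(\sqrt T+\beta/\sqrt\varrho))$. Hence SPOA-RR is $(\epsilon,\delta)$-JDP, satisfies Theorem 4(a) and (b), and has regret

$$O\bigg(\alpha\Lambda^8\Big(\sqrt T+\frac{\beta\sqrt{\ln(e/\delta)}}\epsilon\Big)\bigg).$$

**Corollary 7.** Let $\zeta\le\min\{\delta/8,1/T\}$. Run SPOA-RR with privacy parameters $(\epsilon,\delta/2)$, and replace any action that would exceed the true budget by the null action. The resulting algorithm is $(\epsilon,\delta)$-JDP, is always feasible, and has the performance guarantees of Theorem 6.

Both results are proved in Appendix D.

## 7 Conclusion

One private algorithm can have a competitive ratio within $\zeta$ of the non-private optimum and, at the same time, regret that is optimal in $T$, $m$ and $\epsilon$ up to logarithmic factors. This holds under both JDP and LDP.

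**Limitations and future work.** As in the definitions of [1], adversarial sequences are fixed in advance. Our logarithmic factors are larger than those in [1]. The regret lower bounds fix $\alpha=2$, so they do not settle the dependence on $\alpha$. An alarm is permanent, and we prove no regret bound for nearly stationary inputs. We also leave open whether the slack $\zeta$ in Theorem 4(b) can be removed.

## Appendix A. Proofs of the Performance Limits

### A.1 Proof of Theorem 1

**(a)** Fix $\lambda\in(0,1)$. In the sequence $\boldsymbol y^{(s)}$, each user $t\le s$ has one non-null action, with reward $\lambda^{T-t}$ and consumption $\mathbf e_1$. Later users have only the null action.

Let $p_s$ be the probability, on $\boldsymbol y^{(T)}$, that user $s$ is among the first $k$ users served. Then $\sum_sp_s\le k$, so $p_s\le k/T$ for some $s$. The algorithm behaves identically on $\boldsymbol y^{(s)}$ and $\boldsymbol y^{(T)}$ through round $s$. On $\boldsymbol y^{(s)}$, therefore,

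$$\mathbb E[F^{\rm feas}]\le\lambda^{T-s}(p_s+T\lambda)\le(k/T+T\lambda)\,\mathrm{OPT}.$$

Let $\lambda\to0$.

**(b)** For $H\subseteq[T]$, let $\boldsymbol y^H$ give each user in $H$ one non-null action, with reward and consumption $1$. Other users have only the null action. Let $S$ be the set served on $\boldsymbol y^{[T]}$.

Change the users outside $H$ one at a time. By JDP, the law of the set served on $\boldsymbol y^H$ is within total variation distance $T(e^\epsilon-1+\delta)\le0.03$ of the law of $S\cap H$.

Now include each user in $H$ independently with probability $1/4$. With probability $1-o(1)$, we have $|S|\le T/2$ and $\mathrm{OPT}(\boldsymbol y^H)=|H|$. Given any $S$ with $|S|\le T/2$, the variable $|S\cap H|-|H|/2$ is a sum of independent bounded terms, with nonpositive mean and variance $3T/64$. By the Berry–Esseen theorem, it is at most $-\sqrt T/10$ with probability at least $0.32-o(1)$. The event in (b) thus has average probability at least $0.29-o(1)$, so some $H$ proves the claim. ∎

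### A.2 Proof of Theorem 2

**The instance.** Only $d=\lfloor\beta^2\rfloor$ resources are used. For $\Delta\in(0,1]$, let $\phi(x)$ be $x/\Delta$ clipped to $[-1,1]$, applied coordinatewise to vectors. Put $\Psi(x)=\int_0^x(1+\phi)$. Then $\Psi$ is convex, $0\le\Psi'\le2$, and $\Psi'$ is $1/\Delta$-Lipschitz.

A context is specified by a vector $y_t\in\{\pm1\}^d$. The non-null actions are the points $x\in[-1,1]^d$, with

$$f(x)=\frac12-\frac1{40d}\sum_j\Psi(x_j)\in[0.45,0.55],\qquad b_t(x)=\frac12\mathbf1+\frac14(y_t-x)\in[0,1]^d.$$

Always playing $\bar y=\frac1T\sum_ty_t$ uses the budget exactly, so $\mathrm{OPT}\ge Tf(\bar y)$.

**From regret to estimation.** Let $u_t=\phi(x_t)$ if $x_t$ is non-null, and $u_t=0$ otherwise. Put $\nu=-4\nabla f(\bar y)$, so that $\nu\ge0$ and $\|\nu\|_1\le1/5$. Define

$$E_t=f(\bar y)-f(x_t)+\langle\nu,\,b_t(x_t)-b_t(\bar y)\rangle.$$

On feasible runs, $\sum_tE_t\le\mathrm{OPT}-F$. On other runs, the same holds with an extra $T/10$ on the right.

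If $x_t$ is non-null, then

$$E_t=\frac1{40d}\sum_j\big[\Psi(x_{t,j})-\Psi(\bar y_j)-\Psi'(\bar y_j)(x_{t,j}-\bar y_j)\big]\ge\frac\Delta{80d}\|u_t-\phi(\bar y)\|_2^2.$$

Here each bracket is at least $\frac\Delta2(\Psi'(x_{t,j})-\Psi'(\bar y_j))^2$, because $\Psi$ is convex with $1/\Delta$-Lipschitz derivative. If $x_t$ is null, then $E_t\ge0.45-0.2$, so the same bound holds. For any mixture of i.i.d. distributions, it follows that

$$\mathrm{Regret}+1\ \ge\ \frac\Delta{80d}\sum_t\mathbb E\|u_t-\phi(\bar y)\|_2^2.\tag{2}$$

**The $\sqrt T$ term.** Take uniform contexts and $\Delta=T^{-1/2}$. For $t\le T/2$, the action does not depend on the second half of the input. Hence

$$\mathbb E(u_{t,j}-\phi(\bar y_j))^2\ge\mathbb E\operatorname{Var}\big(\phi(\bar y_j)\mid y_1,\dots,y_{\lfloor T/2\rfloor}\big).$$

By the central limit theorem, the right side tends to $\frac12\mathbb E(\operatorname{clip}(G_1+G_2)-\operatorname{clip}(G_1+G_3))^2>0$, where the $G_i$ are independent $\mathcal N(0,1/2)$ variables. So (2) gives regret $\Omega(\sqrt T)$.

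**The privacy terms.** Draw $\vartheta$ uniformly from $[-1,1]^d$. Given $\vartheta$, let all $y_{s,j}$ be independent, with mean $\Delta\vartheta_j$. Define

$$X_{s,j}=\frac{1-\vartheta_j^2}{2(1-\Delta^2\vartheta_j^2)}\,(y_{s,j}-\Delta\vartheta_j).$$

Given $\vartheta$, these variables are independent, centered, and bounded by $1$ in absolute value.

For any polynomial $P$, integration by parts gives $\mathbb E[\vartheta_jP(\vartheta)]=\mathbb E[\frac{1-\vartheta_j^2}2\partial_jP(\vartheta)]$. Apply this to $P(\vartheta)=\mathbb E[u_{t,j}\mid\vartheta]$ and differentiate the likelihood. This yields

$$\mathbb E\langle u_t,\vartheta\rangle=\Delta\sum_{s\le t}\mathbb E\langle u_t,X_s\rangle.\tag{3}$$

The term $s=t$ of the sum is at most $d$.

To bound the other terms, fix $\vartheta$. We claim that any $(\epsilon,\delta)$-DP randomized function $U\in[-1,1]^d$ of $y_s$ satisfies

$$\mathbb E\langle U,X_s\rangle\le2\epsilon\sqrt{\mathbb E\|U\|_2^2}+2\delta d.\tag{4}$$

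Indeed, let $U'$ be a copy of $U$ independent of $y_s$. The variables $Y=\langle U,X_s\rangle$ and $Y'=\langle U',X_s\rangle$ have $(\epsilon,\delta)$-close laws and lie in $[-d,d]$. Integrating their tails gives

$$\mathbb EY_+\le e^\epsilon\,\mathbb EY'_++\delta d,\qquad\mathbb EY_-\ge e^{-\epsilon}\,\mathbb EY'_--\delta d.$$

Since $\mathbb EY'=0$, we get $\mathbb EY\le\sinh(\epsilon)\,\mathbb E|Y'|+2\delta d$. Finally, $\mathbb EY'^2\le\mathbb E\|U\|_2^2$, which proves (4).

*Under JDP*, (4) applies to $U=u_t$ for every $s<t$. As $T\delta\le1$, the right side of (3) is at most $\Delta(3d+2\epsilon T\sqrt d)$. Choose $\Delta=\frac1{60}\min\{1,\sqrt d/(\epsilon T)\}$.

*Under LDP*, keep $\vartheta$ fixed. Let $U_s$ be the conditional mean of $X_s$ given the public randomness and the messages through round $s$. The $U_s$ are martingale differences. Applying (4) conditionally on the earlier messages, and then Jensen's inequality, gives

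$$\mathbb E\|U_s\|_2^2=\mathbb E\langle U_s,X_s\rangle\le2\epsilon\sqrt{\mathbb E\|U_s\|_2^2}+2\delta d.$$

Thus $\mathbb E\|U_s\|_2^2\le4\epsilon^2+4\delta d$. For $t>s$, the action $x_t$ is independent of $y_s$ given the public randomness and the messages through round $s$. Therefore

$$\sum_{s<t}\mathbb E\langle u_t,X_s\rangle=\mathbb E\Big\langle u_t,\sum_{s<t}U_s\Big\rangle\le\sqrt{dT(4\epsilon^2+4\delta d)}\le2\epsilon\sqrt{dT}+2d.$$

The right side of (3) is at most $\Delta(3d+2\epsilon\sqrt{dT})$. Choose $\Delta=\frac1{60}\min\{1,\sqrt d/(\epsilon\sqrt T)\}$.

In both cases $\mathbb E\langle u_t,\vartheta\rangle\le d/12$. Since $\mathbb E\|\vartheta\|_2^2=d/3$, this gives $\mathbb E\|u_t-\vartheta\|_2^2\ge d/6$. Also $\phi(\Delta\vartheta)=\vartheta$, so $\mathbb E\|\phi(\bar y)-\vartheta\|_2^2\le d/(\Delta^2T)$. If $\Delta^2T\ge25$, then

$$\mathbb E\|u_t-\phi(\bar y)\|_2^2\ge\frac d{12}-\frac d{25}\ge\frac d{24},$$

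and (2) gives regret $\Omega(\Delta T)$. If $\Delta^2T<25$, the $\Omega(\sqrt T)$ bound already gives $\Omega(\Delta T)$. Substituting the two choices of $\Delta$ and using $d\ge\beta^2/2$ completes the proof. ∎

## Appendix B. Proofs for Theorems in Section 5

### B.1 Proof of Theorem 3

Each $x_s$ is a function of $y_s$, the transcript, and data-independent coins. With the other contexts fixed, $(x_s)_{s\ne t}$ is therefore a post-processing of the transcript. This is the billboard argument [18].

In the local model, each user can compute their own action, and SPOA sends no additional messages. The transcript is also $(\epsilon,\delta)$-DP: messages before round $t$ do not depend on $y_t$, and later ones depend on it only through message $t$. ∎

### B.2 Proof of Theorem 4

If $\tau<\infty$, then $n>h$, so $T\ge qn>8\Gamma$. Together with $\Gamma^2\ge2TL$, this gives $\Gamma\ge16L$ and $qn\ge128L$. In particular, $\theta<1/2$. We also have $D\ge\Gamma\ge2$ and $w_1\le\zeta/(4T)$.

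Let $\mathcal E$ be the event in Condition (1). Fix the contexts and a transcript in $\mathcal E$. This fixes all proposals and the times $\sigma$ and $\tau_i$. It does not affect the law of the coins of Algorithm 1.

Let $\ell$ be the number of finite $\tau_i$. The mean total reward of plan $i$ is $qV+P_i$, where $P_i=0$ for $i>\ell$, and

$$P_i=a((\tau_i,\sigma])-q\,v((\sigma,\sigma+h])\qquad\text{for }i\le\ell.$$

**Lemma 8.**

(i) For every $i$ and every $t\in\{0,\dots,T\}$ with $t\le\tau_i$, plan $i$ has mean consumption at most $q(T-t)$ of each resource during $(t,T]$.

(ii) For every $i$, we have $a((0,\min\{\tau_i,\sigma\}])\le60iD+2D$.

(iii) If $\ell\ge1$, then $V\ge59D$, $P_\ell\ge-20D$, and $P_i\ge40D$ for $i<\ell$.

*Proof.* Consider an interval $I\subseteq(0,\sigma]$. Deleting its last round leaves an interval that caused no alarm. Interval estimates have error at most $2\Gamma$, and one round contributes at most $1$. Thus

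$$a(I)\ge-8D,\qquad c_j(I)\le q|I|+8\Gamma.\tag{5}$$

A default round has mean consumption at most $q$. The idle period saves $qh\ge8\Gamma$ relative to this rate. This proves (i).

For (ii), the claim is trivial if $\sigma=0$. Otherwise, the estimated advantage one round before $\min\{\tau_i,\sigma\}$ is below $60iD$. Adding the error $\Gamma$ and one more round gives (ii).

For (iii), each $i\le\ell$ has $a((0,\tau_i])\ge60iD-D$. In particular, $V\ge a((0,\tau_1])\ge59D$. For $i<\ell$, part (ii) gives $a((\tau_i,\tau_{i+1}])\ge57D$, and then (5) gives $a((\tau_i,\sigma])\ge49D$. Also $a((\tau_\ell,\sigma])\ge-8D$. The idle period costs at most $qh\le9D$. ∎

**Lemma 9.** Let $H\ge0$ and let $l\ge1$ be an integer. Suppose $X_1,\dots,X_N$ satisfy $X_i\ge2H$ for $i<l$, $X_l\ge-H$ if $l\le N$, and $X_i=0$ for $i>l$. Then $\sum_iw_iX_i\ge-w_1H$.

*Proof.* The cases $l=1$ and $l>N$ are immediate. Otherwise $w_l=2w_{l-1}$, so $w_{l-1}X_{l-1}+w_lX_l\ge0$. All other terms are nonnegative. ∎

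#### B.2.1 Constraint feasibility

Fix $J$. If $\tau=\infty$, only $k$ users are served, and the run is feasible.

Otherwise, rounds up to $\tau$ consume at most $k-|S\cap(\tau,T]|$ of each resource. By Lemma 8(i), the later rounds have mean consumption at most $(1-\theta)qn$, and they are independent. Apply Lemma 12 to $|S\cap(\tau,T]|$ and to each resource. Except with probability $(m+1)e^{-L}\le\zeta/4$, every total consumption is at most

$$\big(k-qn+\sqrt{2qnL}\big)+\big((1-\theta)qn+\sqrt{2qnL}+L\big)=k-(4-2\sqrt2)\sqrt{qnL}+L\le k.$$

#### B.2.2 Adversarial setting

Let $M_J$ be the mean reward given the transcript and $J$. If $\tau=\infty$, then $M_J=qV$. Otherwise,

$$M_J=qV-\theta q\,v((\tau,T])+(1-\theta)\Pi_J,\qquad\Pi_J=\sum_{i=1}^Nw_iP_{(J-1)N+i}.$$

Lemmas 8(iii) and 9 give $\Pi_J\ge-20w_1D$. If $\ell>JN$, then $\Pi_J\ge40D$. Since $v((\tau,T])\le\min\{n,V\}$,

$$\theta q\,v((\tau,T])\le4\sqrt{LqV}\le4\sqrt{LT}\le3D.\tag{6}$$

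**Part (a).** When $\tau<\infty$, we have $20w_1D\le w_1V\le V/T\le\sqrt{qV}$. So in all cases $M_J\ge qV-5\sqrt{LqV}$.

By Lemma 12, $F\ge M_J-\sqrt{2LM_J}$ except with probability $e^{-L}\le\zeta/8$. For any $c>0$, the function $x\mapsto(x-c\sqrt x)_+$ is nondecreasing. As $F\ge0$, we may replace $M_J$ by $\min\{M_J,qV\}$, which gives

$$F\ge qV-7\sqrt{LqV}.$$

By the same monotonicity, we may then replace $V$ by $\mathrm{OPT}$. Finally, $0\le1/\alpha-q\le1/T$ and $\mathrm{OPT}/T\le\sqrt{\mathrm{OPT}/\alpha}$. Hence

$$F\ge\mathrm{OPT}/\alpha-8\sqrt{L\,\mathrm{OPT}/\alpha}.$$

The failure probabilities of $\mathcal E$, feasibility and this bound sum to at most $\zeta$.

**Part (b).** Suppose $\ell\ge1$ and put $l=\lceil\ell/N\rceil$. By (6),

$$M_J-qV\ \begin{cases}\ge20D-3D\ge16D,&J<l,\\ \ge-3D-20w_1D\ge-8D,&J=l,\\ =0,&J>l.\end{cases}$$

A second application of Lemma 9 gives

$$\sum_Jw_JM_J\ge qV-8w_1D\ge(q-w_1)V.$$

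The bound $(q-w_1)V$ also holds when $\ell=0$.

Since $F\le V$, discarding infeasible runs costs at most $\zeta V/4$. For $q>\zeta$, averaging over transcripts gives

$$\mathbb E[F^{\rm feas}]\ge(1-\zeta/4)(q-\zeta/2)V\ge(q-\zeta)\,\mathrm{OPT}.$$

For $q\le\zeta$, the claim is trivial.

#### B.2.3 I.i.d. stochastic setting

Let $\Phi(\mu)=\mathbb Ef_1^*(\mu)+q\|\mu\|_1$. Let $\mu^*$ minimize $\Phi$ over $\mathbb R_+^m$, and put $\omega=\Phi(\mu^*)$. Then $q\|\mu^*\|_1\le\omega\le\Phi(0)\le1$. Weak duality gives

$$\mathbb E\,\mathrm{OPT}\le T\omega+(T/\alpha-k)\|\mu^*\|_1\le T\omega+1/q.\tag{7}$$

Moreover, $f_1^*(\mu)\ge\max\{0,v_1-\|\mu\|_1\}\ge q(v_1-\|\mu\|_1)$, so $q\,\mathbb Ev_1\le\omega$.

The context $y_t$ is independent of $\mu_t$ and the past, and $f_t^*\in[0,1]$. By the Azuma–Hoeffding inequality, except with probability $3T^2e^{-2\Gamma^2/T}\le1/T$, every interval $I$ satisfies

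$$\sum_{t\in I}\big(f_t^*(\mu_t)+q\|\mu_t\|_1\big)\ge\omega|I|-\Gamma,\tag{8}$$

$$\sum_{t\in I}\big(f_t^*(\mu^*)+q\|\mu^*\|_1\big)\le\omega|I|+\Gamma,\qquad q\,v(I)\le\omega|I|+\Gamma.\tag{9}$$

Assume (8), (9) and the events in both conditions. Together they fail with probability at most $3/T$.

**No alarm sounds.** Fix $I$ and let $o=\max_j(c_j(I)-q|I|)_+$. Apply Condition (2) with $\mu=A\mathbf e_j$ for a maximizing $j$ if $o>0$, and with $\mu=0$ otherwise. This gives $\sum_{t\in I}\langle g_t,\mu_t\rangle\le D-2o/q$. We also have

$$r_t=f_t^*(\mu_t)+\langle\mu_t,c_t\rangle,\qquad r_t\le f_t^*(\mu^*)+\langle\mu^*,c_t\rangle.$$

With (8), (9) and $\|\mu^*\|_1\le1/q$, these yield

$$\omega|I|-\Gamma-D+2o/q\ \le\ r(I)\ \le\ \omega|I|+\Gamma+o/q.$$

Hence $o\le3\Gamma$ and $r(I)\ge\omega|I|-2D$. By (9), $a(I)\ge-3D$. Interval estimates have error at most $2\Gamma$, so no alarm sounds and $\sigma=\max\{T-h,0\}$.

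**Every plan is nearly optimal.** By Lemma 8(ii), plan $i$ has mean reward at least

$$r((0,\sigma])-a((0,\min\{\tau_i,\sigma\}])\ge\omega T-h-2D-(60N^2+2)D.$$

The factor $1-\theta$ costs at most $\theta n=4\sqrt{Ln/q}\le3D$, and $h\le9D$. So $M_J\ge\omega T-(60N^2+16)D$ for every $J$.

The failure event costs at most $3$ in expectation. By (7), the regret is at most

$$(60N^2+16)D+3+1/q\le62N^2D\le124\,\alpha N^2\Gamma.\qquad∎$$

## Appendix C. Proof of Theorem 5

**Privacy.** Given $\gamma_t$ and the past, each sign has probability between $\frac12(1-\tanh\frac\epsilon2)$ and $\frac12(1+\tanh\frac\epsilon2)$. The ratio of these numbers is $e^\epsilon$.

**Condition (1).** Fix the contexts. For $z\ne0$,

$$\mathbb E\big[\gamma_t\operatorname{sign}\langle z,\gamma_t\rangle\big]=\sqrt{2/\pi}\,z/\|z\|_2.$$

So $\tilde z_t$ has conditional mean $z_t$ given the earlier rounds.

Let $u_t$ be determined by the earlier rounds, with $\|u_t\|_1\le1$. Then $|\langle u_t,\tilde z_t\rangle|=W|\langle u_t,\gamma_t\rangle|$. Hence $\langle u_t,\tilde z_t-z_t\rangle$ is conditionally centered and $O(W)$-sub-Gaussian.

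Apply the martingale tail bound with $u_t$ equal to each coordinate vector, and with $u_t=(0,\mu_t/A)$. Take a union bound over these choices and all intervals, and also bound the Gaussian coordinates. With probability at least $1-\zeta/(4T)$,

$$\Big|\sum_{t\in I}\langle u_t,\tilde z_t-z_t\rangle\Big|=O(W\sqrt{T\Lambda}),\qquad\max_t\|\tilde z_t\|_\infty=O(W\sqrt\Lambda).\tag{10}$$

Since $W=O(\beta/\epsilon)$, Condition (1) follows.

**Condition (2).** On the same event, Lemmas 13 and 14 give, for all $I$ and $\mu\in\mathcal K$,

$$\sum_{t\in I}\langle q\mathbf1-\tilde c_t,\mu_t-\mu\rangle\le\frac{3\kappa A^2}\eta+O(\eta TW^2\Lambda)=O(AW\Lambda\sqrt T).$$

By (10), replacing $\tilde c_t$ by $c_t$ changes the left side by $O(AW\sqrt{T\Lambda})$. As $A=2/q$, Condition (2) holds with $\Gamma=O(W\Lambda\sqrt T)$. Theorems 3 and 4 give the remaining claims. ∎

## Appendix D. Proofs of Theorem 6 and Corollary 7

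### D.1 Privacy and Condition (1)

Fix the public randomness and order the releases in time. Given the earlier releases, changing $y_t$ affects the means of only two kinds of release:

- at most $1+\log_2T$ dyadic sums, each by at most $4\beta$ in $\ell_2$;
- the $n$ gradients of at most one solver call, each by at most $2\beta/n$.

Each kind contributes at most $\varrho$ to the sum in Lemma 15. Since $2\varrho+2\sqrt{2\varrho\ln(1/\delta)}\le\epsilon$, the transcript is $(\epsilon,\delta)$-DP.

Each coordinate of $\tilde Z_t-Z_t$ is a centered Gaussian with variance at most $8\beta^2(1+\log_2T)^2/\varrho$. A union bound gives Condition (1) with error $O(\Lambda^{3/2}\beta/\sqrt\varrho)$.

### D.2 Condition (2)

Assume the contexts are i.i.d. For a context $y_1$ and an independent perturbation $\xi$, consider the loss

$$\varphi(\nu)=f_1^*(\nu+\xi)+q\|\nu+\xi\|_1,\qquad\nu\in\mathcal K.$$

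It is convex, with subgradient $q\mathbf1-b_1(\hat x_1(\nu+\xi))$. It is therefore $1$-Lipschitz in $\ell_1$. Let $\bar\Phi=\mathbb E\varphi$, and let $g(\nu)$ be the mean of this subgradient. Then $g(\nu)$ is a subgradient of $\bar\Phi$.

The laws of $\nu+\xi$ and $\nu'+\xi$ have total variation distance at most $mT\|\nu-\nu'\|_1$. Hence

$$\|g(\nu)-g(\nu')\|_\infty\le mT\,\|\nu-\nu'\|_1.\tag{11}$$

**Lemma 10.** Let $\mathcal R$ be $\lambda$-strongly convex in $\ell_1$ and independent of the group. Let $\nu^\circ$ minimize $\mathcal L=\bar\Phi+\mathcal R$ over $\mathcal K$. If $C$ is large enough, the solver's output satisfies $\mathbb E\|\nu_{\rm out}-\nu^\circ\|_1\le\chi/(12\lambda)$.

*Proof.* Let $\hat{\mathcal L}$ be the average of the group's $n$ losses plus $\mathcal R$, and let $\bar\nu$ be its minimizer over $\mathcal K$.

We first use the stability argument of [25]. If replacing one sample changes the minimizer to $\bar\nu'$, then strong convexity and the Lipschitz bound give

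$$\lambda\|\bar\nu-\bar\nu'\|_1^2\le\tfrac2n\|\bar\nu-\bar\nu'\|_1.$$

Exchanging a sample with an independent copy therefore gives $\mathbb E[\mathcal L(\bar\nu)-\hat{\mathcal L}(\bar\nu)]\le2/(\lambda n)$. Also $\mathbb E\hat{\mathcal L}(\bar\nu)\le\mathcal L(\nu^\circ)$. By strong convexity,

$$\mathbb E\|\bar\nu-\nu^\circ\|_1^2\le\frac4{\lambda^2n}.$$

Next we use the dual averaging argument of [26]. Let $H_u(\nu)=\sum_{u'\le u}(\langle\tilde g_{u'},\nu\rangle+\mathcal R(\nu))$. The point $\nu_u$ minimizes the $u\lambda$-strongly convex function $H_{u-1}+\mathcal R$. Hence

$$\min_{\mathcal K}H_u\ge\min_{\mathcal K}H_{u-1}+\langle\tilde g_u,\nu_u\rangle+\mathcal R(\nu_u)-\frac{\|\tilde g_u\|_\infty^2}{2u\lambda}.$$

Sum over $u$ and use $\min H_n\le H_n(\bar\nu)$. Given the group and the earlier noise, $\tilde g_u$ is an unbiased subgradient of the average loss at $\nu_u$. Convexity then gives

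$$\mathbb E\big[\hat{\mathcal L}(\nu_{\rm out})-\hat{\mathcal L}(\bar\nu)\big]\le\frac1n\sum_{u=1}^n\frac{\mathbb E\|\tilde g_u\|_\infty^2}{2u\lambda}=O\bigg(\frac\Lambda{\lambda n}\Big(1+\frac{\beta^2\Lambda}{n\varrho}\Big)\bigg).$$

By strong convexity, $\mathbb E\|\nu_{\rm out}-\bar\nu\|_1^2$ is at most $2/\lambda$ times this quantity. The triangle inequality and Jensen's inequality finish the proof. ∎

**Lemma 11.** With probability at least $1-1/(2T)$, every trained base price satisfies

$$\max_{\mu\in\mathcal K}\langle g(\hat\nu),\hat\nu-\mu\rangle\le28\kappa K\chi A+A/T.$$

*Proof.* Let $\nu_i^\circ$ minimize $\bar\Phi+\mathcal R_i$ over $\mathcal K$, where $\mathcal R_0=0$. Given $\mathcal R_i$, the $Q$ outputs at stage $i$ are independent. By Lemma 10 and Markov's inequality, each is within $\chi/(3\lambda_i)$ of $\nu_i^\circ$ with probability at least $3/4$.

Except with probability $e^{-Q/8}$, more than half of the outputs are this close. Each of these then qualifies in step 3, and any qualifying output is within $2\chi/(3\lambda_i)$ of one of them. This is the usual confidence boosting argument [27]. A union bound over at most $KT$ stages gives, with the stated probability,

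$$\|\hat\nu_i-\nu_i^\circ\|_1\le\chi/\lambda_i\qquad(0\le i\le K).$$

The case $i=0$ holds because $\chi/\lambda_0=A$.

Adding the optimality inequalities of $\nu_i^\circ$ and $\nu_{i-1}^\circ$ gives $\psi(\nu_i^\circ-\hat\nu_{i-1})\le\psi(\nu_{i-1}^\circ-\hat\nu_{i-1})$. By Lemma 13,

$$\|\nu_i^\circ-\hat\nu_{i-1}\|_1\le2e\chi/\lambda_i,\qquad\text{and so}\qquad\|\hat\nu_i-\hat\nu_{i-1}\|_1\le7\chi/\lambda_i.$$

Summing a geometric series gives $\|\nu_K^\circ-\hat\nu_{i-1}\|_1\le14\chi/\lambda_i$. Hence $\|\nabla\mathcal R_K(\nu_K^\circ)\|_\infty\le14\kappa K\chi$.

The subgradient $g$ is continuous by (11), so first-order optimality applies with $g$. For every $\mu\in\mathcal K$,

$$\langle g(\nu_K^\circ),\nu_K^\circ-\mu\rangle\le\langle\nabla\mathcal R_K(\nu_K^\circ),\mu-\nu_K^\circ\rangle\le28\kappa K\chi A.$$

Finally, $\|\hat\nu-\nu_K^\circ\|_1\le A2^{-K}$ and $A\le2T$. By (11), replacing $\nu_K^\circ$ by $\hat\nu$ increases the left side by at most $(1+2AmT)A2^{-K}\le A/T$. ∎

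**Proof of Theorem 6.** The sum in Condition (2) is affine in $\mu$, so it suffices to check the $m+1$ vertices of $\mathcal K$.

Each term $\langle g_t,\mu_t-\mu\rangle$ has absolute value at most $3A$. Given the past and the base price, its mean is at most $\langle g(\hat\nu),\hat\nu-\mu\rangle+1/T$. By Azuma–Hoeffding, except with probability $1/(2T)$, every interval sum exceeds the sum of its conditional means by at most $O(A\sqrt{T\Lambda})$.

The untrained epochs contain at most $4KQ$ rounds in total. A trained epoch with group size $n$ contains at most $4KQn$ rounds. Since $K,Q,\kappa=O(\Lambda)$, the first term in Lemma 11 contributes

$$O(KQn\cdot\kappa K\chi A)=O\big(A\Lambda^5(\sqrt T+\beta/\sqrt\varrho)\big)$$

over any part of that epoch. There are $O(\Lambda)$ epochs, and the terms of order $1/T$ contribute $O(A)$ in total. This proves Condition (2) with the stated $\Gamma$. Theorems 3 and 4 give the remaining claims. ∎

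**Proof of Corollary 7.** The two algorithms agree whenever the original run is feasible. On every input, this has probability at least $1-\zeta$. The modified algorithm is therefore $(\epsilon,\delta/2+(1+e^\epsilon)\zeta)$-JDP, and $(1+e^\epsilon)\zeta\le\delta/2$. Its reward is at least the original $F^{\rm feas}$. This preserves (a) and (b), and adds at most $T\zeta\le1$ to the regret. ∎

## Appendix E. Important Lemmas

The following facts are standard.

**Lemma 12 (Chernoff and Bernstein bounds, with [28, Theorem 4]).** Let $X$ be a sum of independent $[0,1]$-valued variables, plus an independent sum of a uniform sample drawn without replacement from a list of numbers in $[0,1]$. For $L>0$ and $M\ge\mathbb EX$,

$$\Pr\big[X<\mathbb EX-\sqrt{2L\,\mathbb EX}\big]\le e^{-L},\qquad\Pr\big[X>M+\sqrt{2ML}+L\big]\le e^{-L}.$$

**Lemma 13 (The regularizer).** For the $p$ and $\psi$ of Section 6, we have $\|x\|_p\le\|x\|_1\le e\|x\|_p$. The function $\psi$ is continuously differentiable and $1$-strongly convex in $\ell_1$. Moreover, $\|\nabla\psi(x)\|_\infty\le\kappa\|x\|_1$, and $\mathcal B_\psi\le3\kappa A^2$ on $\mathcal K\times\mathcal K$.

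This follows from Hölder's inequality and two properties of $\frac12\|x\|_p^2$ for $1<p\le2$. It is $(p-1)$-strongly convex in $\ell_p$, and its gradient has dual norm $\|x\|_p$; see [29].

**Lemma 14 (Mirror descent [29]).** Suppose $\mu_{u+1}$ minimizes $\eta\langle\tilde g_u,\mu\rangle+\mathcal B_\psi(\mu,\mu_u)$ over $\mathcal K$, for arbitrary vectors $\tilde g_u$. For every $I=(s,t]$ and $\mu\in\mathcal K$,

$$\sum_{u\in I}\langle\tilde g_u,\mu_u-\mu\rangle\le\frac{\mathcal B_\psi(\mu,\mu_{s+1})}\eta+\frac\eta2\sum_{u\in I}\|\tilde g_u\|_\infty^2.$$

**Lemma 15 (Gaussian composition [30]).** Fix two inputs. Suppose that, given the earlier releases, release $i$ is Gaussian with covariance $\varsigma_i^2I$, and its two means are within $\ell_2$ distance $\Delta_i$. If $\sum_i\Delta_i^2/(2\varsigma_i^2)\le\varrho'$, then for every $\delta\in(0,1)$ the two transcript laws are $(\varrho'+2\sqrt{\varrho'\ln(1/\delta)},\delta)$-close.

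## References

[1] J. Yang, X. Zhou, M. Mushsharat, S. Ren. Online allocation with differential privacy. NeurIPS 2026. arXiv:2611.17554.

[2] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

[3] S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.

[4] M. Castiglioni, A. Celli, C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203.

[5] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[6] M. Kapralov, R. Panigrahy. Prediction strategies without loss. NIPS 2011.

[7] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NIPS 2014.

[8] S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT 2012.

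[9] N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML 2017.

[10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[12] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

[13] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

[14] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.

[15] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.

[16] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198.

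[17] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML 2021.

[18] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.

[19] Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018.

[20] Z. Huang, X. Zhu. Scalable and jointly differentially private packing. ICALP 2019.

[21] D. Chen, G. Chua. Noisy dual mirror descent: A near optimal algorithm for jointly-DP convex resource allocation. NeurIPS 2024.

[22] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[23] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

[24] L. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. *IEEE JSAIT*, 2020.

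[25] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[26] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[27] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[28] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[29] F. Orabona. A modern introduction to online learning. arXiv:1912.13213.

[30] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
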